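# Immersions of Systems with Uncountably Many Limit Sets: How Far the Closed-Basin Obstruction Extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ozay and Sontag proved that a system on a path-connected set, with precompact trajectories and at least two but countably many ω-limit sets, has no continuous one-to-one immersion into a system with closed basins. We study how far countability can be relaxed. On general path-connected sets it is sharp: every uncountable compact subset of $\mathbb R^d$ is homeomorphic to the equilibrium set of a smooth convergent system that has such an immersion. On locally compact sets it can be replaced by a topological condition: if the union of the limit sets is precompact and disconnected, then two limit sets are collapsed by every continuous immersion into a system with closed basins. This is also sharp. Every compact connected subset of $\mathbb R^d$ containing an arc is homeomorphic to the equilibrium set of a smooth system on $\mathbb R^{d+3}$ whose trajectories all converge and whose basins are all closed. We also treat unbounded families of limit sets.

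## 1 Introduction

Koopman methods look for a continuous map that carries the trajectories of a nonlinear system to those of a finite-dimensional linear system. Such a map is called a linear immersion, and it is most useful when it is one-to-one. Multiple limit sets often make this impossible.

Liu, Ozay and Sontag [1] traced the difficulty to one property of linear systems: the basin of each ω-limit set is closed. They showed that an immersion into any system with this property collapses all limit sets, provided that trajectories are precompact and the limit sets are countable in number. Their proof rests on Sierpiński's theorem that a continuum has no nontrivial partition into countably many closed sets [6].

Countability is a strong assumption. A single horseshoe, or a Cantor set of equilibria, violates it regardless of what happens elsewhere in the state space. Sierpiński's theorem then says nothing, since every continuum is partitioned by its points. We ask what survives in this case. Our contributions are as follows.

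- On a locally compact state space, we prove a collapse theorem with no countability assumption. It applies when the trajectories and the union of the limit sets are precompact and this union is disconnected (Theorem 1).
- We realize every finite-dimensional continuum that contains an arc as the equilibrium set of a smooth convergent system with closed basins on a Euclidean space (Theorem 2).
- Without local compactness, we realize every uncountable finite-dimensional compact set. Thus countability is sharp in the generality of [1] (Theorem 3).
- On a locally compact state space with precompact trajectories, we show that one isolated limit set, together with any other limit set, excludes one-to-one immersions into systems with closed basins. Counterexamples rule out two natural strengthenings of Theorem 1 (Section 5).

**Related work:** Arathoon and Kvalheim [2] constructed linear embeddings of systems with several isolated equilibria, which shows that precompactness cannot simply be removed from [1]. Kvalheim and Arathoon [3] characterized embeddability into linear flows for compact state spaces and for basins of compact attractors. Böger et al. [4] treated finitely many fixed points in discrete time, using the continuous dependence of the limit of a linear system on its initial state. Shah and Cortés [5] studied how to learn the partition into basins. The obstructions in [3, 4] use the linearity of the target. For general targets with closed basins, we know of no earlier result beyond the countable case.

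Our proofs borrow several classical ideas. Connecting orbits between *isolated* invariant sets are a theme of Conley theory [7], and the first-exit argument in the proof of Theorem 4 is that of Ura and Kimura (see [8]). To dispense with isolation, we combine irreducible continua [9] with Birkhoff's transitivity argument [10]. The proof of Theorem 2 merges the critical points of a function, a device familiar from [11]. Proposition 2 adapts Denjoy's construction [10].

**Notation:** We write $\operatorname{cl}$ and $\operatorname{int}$ for closure and interior. A *continuum* is a nonempty compact connected metric space, and an *arc* is a homeomorphic copy of $[0,1]$. Smooth means $C^\infty$.

## 2 Preliminaries

### 2.1 Problem Statement

Consider a system
$$\dot x=f(x)\tag{1}$$
on a second countable manifold. We assume that $f$ is continuous and that solutions $\varphi(t,\xi)$ are unique in both time directions. As in [1], the state space $\mathcal X$ is a path-connected subset of the manifold, and solutions starting in $\mathcal X$ remain there for all $t\ge0$. Topological notions refer to the subspace topology. Open subsets and closed subsets of the manifold are locally compact.

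A set or forward trajectory is *precompact* if its closure in $\mathcal X$ is compact. We denote the ω-limit set of $\xi$ by $\omega^+(\xi)$, and the family of nonempty ω-limit sets by $\mathcal W^+$. The *basin* of $\Omega\in\mathcal W^+$ is
$$D^+(\Omega)=\{\xi\in\mathcal X:\omega^+(\xi)=\Omega\}.$$

**Definition 1** ([1]). A system has *closed basins* if $D^+(\Omega)$ is closed for every $\Omega\in\mathcal W^+$. An *immersion* of (1) into a system on a manifold $\mathcal Z$, with solutions $\psi$, is a continuous map $F:\mathcal X\to\mathcal Z$ satisfying $F(\varphi(t,\xi))=\psi(t,F(\xi))$ for all $\xi\in\mathcal X$ and $t\ge0$.

We use the hypotheses of [1]:

- **(T1)** $F$ is an immersion of (1) into a system with closed basins.
- **(T2)** Every forward trajectory in $\mathcal X$ is precompact.
- **(T3)** $\mathcal W^+$ is countable.

By [1, Theorem 1], these imply that all the sets $F(\Omega)$, $\Omega\in\mathcal W^+$, coincide.

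One might try to avoid (T3) by showing that closed basins make $\omega^+(\xi)$ depend continuously on $\xi$. They do not.

**Example 1.** On the closed unit disk in $\mathbb C$, take $\dot x=i\beta(x)x$, where $\beta\ge0$ is smooth and vanishes exactly on the unit circle and the radius $[0,1]$. For $r<1$, the circle $|x|=r$ is the basin of the equilibrium $r$. Each boundary point is its own basin. All basins are closed, but $\omega^+$ is discontinuous at every boundary point other than $1$.

> **Problem:** Determine which conditions on the limit sets can replace (T3) as an obstruction to one-to-one immersions into systems with closed basins.

### 2.2 Technical Definitions

Let
$$U=\bigcup_{\Omega\in\mathcal W^+}\Omega .$$
A *separation* of a set is a partition into two nonempty relatively closed subsets. A system is *convergent* if every trajectory converges to an equilibrium in $\mathcal X$. In that case (T2) holds and $U$ is the equilibrium set.

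A compact set $A$ is *invariant* if $\varphi(t,A)=A$ for all $t\ge0$. On such a set, $\varphi$ is a flow. We use the following standard fact. If a continuum $K$ has a precompact forward orbit, then
$$\omega^+(K)=\bigcap_{T\ge0}\operatorname{cl}\varphi([T,\infty)\times K)$$
is an invariant continuum containing $\omega^+(\xi)$ for each $\xi\in K$.

**Lemma 1.** *Assume (T1) and (T2).*

*(a) If $y$ lies in the closure of a forward or backward trajectory of $x$ in $\mathcal X$, then $F(\omega^+(y))=F(\omega^+(x))$.*

*(b) If $F$ is one-to-one, then (1) has closed basins and $\Omega\subseteq D^+(\Omega)$ for all $\Omega\in\mathcal W^+$. In particular, distinct limit sets are disjoint.*

*Proof.* Precompactness gives $F(\omega^+(\xi))=\omega^+(F(\xi))$ for all $\xi$ [1, Lemma 3]. Hence $\{\xi:F(\omega^+(\xi))=F(\omega^+(x))\}$ is the preimage of a basin, and is closed. It contains the trajectory of $x$, which proves (a). If $F$ is one-to-one, this set is $D^+(\omega^+(x))$, which proves (b). ∎

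The next lemma provides smoothness in our constructions.

**Lemma 2.** *Let $v$ be a smooth vector field on an open set $O\subseteq\mathbb R^N$. There is a smooth $\beta>0$ on $O$ such that $\beta v$, extended by zero, is smooth and bounded on $\mathbb R^N$.*

*Proof.* Choose nonnegative $\chi_i\in C_c^\infty(O)$ whose positivity sets cover $O$. Put $\beta=\sum c_i\chi_i$, where $c_i>0$ and $c_i(\|\chi_i\|_{C^i}+\|\chi_iv\|_{C^i})\le2^{-i}$. ∎

We call the resulting field a *slowing* of $v$. It is complete, and its trajectories in $O$ trace the maximal trajectories of $v$ in the same direction.

## 3 Main Theorems

Our first result replaces (T3) on locally compact state spaces.

**Theorem 1.** *Suppose that $\mathcal X$ is locally compact, (T2) holds, and $U$ is precompact. For every separation $U=U_0\cup U_1$, there are limit sets $\Omega_0\subseteq U_0$ and $\Omega_1\subseteq U_1$ such that*
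$$F(\Omega_0)=F(\Omega_1)$$
*for every $F$ satisfying (T1). Consequently $F(U)$ is connected, and no such $F$ is one-to-one if $U$ is disconnected.*

The proof is in Appendix A. All three hypotheses hold automatically when $\mathcal X$ is compact. Under a quantitative assumption, the collapse is total.

**Corollary 1.** *In the setting of Theorem 1, let $U$ have zero $\alpha$-dimensional Hausdorff measure, where $0<\alpha\le1$. Then every $\alpha$-Hölder map $F$ satisfying (T1) is constant on $U$.*

*Proof.* The set $F(U)$ is connected and has zero one-dimensional Hausdorff measure, so it is a point. ∎

**Example 2.** On $[0,1]$, let $f\ge0$ be smooth and vanish exactly on the middle-thirds Cantor set. Condition (T3) fails, but Theorem 1 excludes one-to-one immersions into systems with closed basins. By Corollary 1, every such immersion with Hölder exponent above $\log2/\log3$ collapses all equilibria. The exponent is sharp, because the Cantor function immerses the system into $\dot z=0$.

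The next theorem shows that connectedness in Theorem 1 cannot be improved to simple connectedness, local connectedness or path-connectedness, even on a Euclidean space.

**Theorem 2.** *Let $E\subset\mathbb R^d$ be a continuum that contains an arc. There is a smooth, complete, convergent system on $\mathbb R^{d+3}$ that has closed basins and whose equilibrium set is homeomorphic to $E$.*

The proof is in Appendix B. For these systems, the identity is a one-to-one immersion satisfying (T1). The set $E$ may be a circle, a torus, a solenoid or a Menger sponge.

Local compactness is essential in Theorem 1.

**Theorem 3.** *Let $E\subset\mathbb R^d$ be compact and uncountable. There is a smooth system on $\mathbb R^{d+3}$ with closed basins, and a path-connected forward invariant set $\mathcal X$, such that the restriction to $\mathcal X$ is convergent and has equilibrium set homeomorphic to $E$.*

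The proof is in Appendix C. Here the inclusion $\mathcal X\to\mathbb R^{d+3}$ is a one-to-one immersion satisfying (T1).

To combine these results, say that $E$ *occurs on* $\mathcal X$ if some convergent system on $\mathcal X$ has equilibrium set homeomorphic to $E$ and admits a one-to-one immersion satisfying (T1).

**Corollary 2.** *Let $E\subset\mathbb R^d$ be compact with at least two points.*

*(a) $E$ occurs on some path-connected set if and only if it is uncountable.*

*(b) Suppose that $E$ contains an arc. Then $E$ occurs on some locally compact path-connected set if and only if it is connected. In that case it occurs on $\mathbb R^{d+3}$.*

*Proof.* Part (a) follows from [1, Theorem 1] and Theorem 3. Part (b) follows from Theorems 1 and 2. ∎

## 4 Implication for Linear Immersions

Linear systems have closed basins [1, Corollary 1]. Theorem 2 measures how much of the obstruction to linear immersions this property explains. For comparison we record an elementary fact, proved by the argument that [4] uses for finitely many fixed points.

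**Proposition 1.** *If a convergent system with compact equilibrium set $E$ has a one-to-one linear immersion, then $E$ is a retract of $\mathcal X$.*

*Proof.* Let the target be $\dot z=Az$. On the span of $F(\mathcal X)$, the maps $e^{tA}$ converge pointwise to a linear map $P$. Then $(F|_E)^{-1}\circ P\circ F$ is a continuous retraction onto $E$. ∎

On a Euclidean space, a one-to-one linear immersion therefore forces $E$ to be contractible. Among compact sets containing an arc, closed basins force only connectedness when the dimension is unrestricted.

**Example 3.** Theorem 2 gives a smooth system on $\mathbb R^5$ with closed basins in which every trajectory converges to a point of a topological circle of equilibria. By Proposition 1, it has no one-to-one linear immersion. No argument that uses only the closedness of the target's basins can detect this.

## 5 Extensions of the Main Theorems

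### 5.1 Unbounded Families of Limit Sets

Theorem 1 fails if $U$ is not precompact.

**Example 4.** The map $\Phi(x,y)=(x-\log^2y,\log y)$ is a diffeomorphism from the upper half-plane onto $\mathbb R^2$. Let $\Delta$ be the preimage of the closed unit disk. On the upper half-plane minus $\Delta$, pull back $\dot\zeta=-\zeta$ by $\Phi$, and take a slowing.

The resulting system on $\mathbb R^2$ is convergent, and $U=\Delta\cup\{y\le0\}$ is disconnected. Each basin is a point or a curve
$$\{(r\sigma_1+r^2\sigma_2^2,\ e^{r\sigma_2}):r\ge1\},\qquad \sigma_1^2+\sigma_2^2=1 .$$
The first coordinate tends to $\pm\infty$ as $r\to\infty$, so all basins are closed.

In this example, the disk $\Delta$ could not have been a single equilibrium.

**Theorem 4.** *Suppose that $\mathcal X$ is locally compact, (T1) and (T2) hold, and $F$ is one-to-one. If there is more than one limit set, then every limit set lies in a connected precompact union of uncountably many limit sets.*

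The proof is in Appendix A. For locally compact $\mathcal X$, this contains the nonexistence result [1, Corollary 2]. It also shows that, when there are several limit sets, it is enough for one of them to be a connected component of $U$. The others may be arbitrary in number and structure. Local compactness is again needed, since $E$ in Theorem 3 may have isolated points.

### 5.2 The Hausdorff Metric on Limit Sets

Instead of taking the union of the limit sets, one could give $\mathcal W^+$ the Hausdorff metric. Assume that $\mathcal X$ is locally compact, (T1) and (T2) hold, and $F$ is one-to-one. If $\mathcal W^+$ is compact, then it is connected. Indeed, $U$ is then compact, and by Lemma 1(b) a separation of $\mathcal W^+$ would give a separation of $U$, contrary to Theorem 1.

Thus $\mathcal W^+$ cannot be a Cantor set. Nevertheless, "countable" in (T3) cannot be replaced by "totally disconnected".

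**Proposition 2.** *There is a system on $[0,1]\times\mathbb T^2$ with closed basins for which $\mathcal W^+$ is uncountable and totally disconnected in the Hausdorff metric. Its vector field is continuous, tangent to the tori $\{s\}\times\mathbb T^2$, and uniformly Lipschitz on them.*

The proof is in Appendix D. Unlike our other examples, this one is not claimed to be smooth.

## 6 Conclusion

The countability hypothesis of [1] is sharp on general path-connected state spaces. On locally compact ones, with precompact trajectories and a precompact union of limit sets, disconnectedness of that union already prevents one-to-one immersions into systems with closed basins. For finite-dimensional compact equilibrium sets that contain an arc, it is the only obstruction carried by the topology of the set.

Two questions remain open: whether Theorem 2 holds for continua without arcs, such as the pseudo-arc, and whether Proposition 2 has a smooth counterpart.

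## A Proofs of Theorems 1 and 4

We begin with a standard trapping argument.

**Lemma 3.** *Assume (T2). Let $N\subseteq\mathcal X$ be compact, and let $S\subseteq\mathcal X$ be closed and forward invariant. If $\omega^+(x)\subseteq\operatorname{int}N$ for all $x\in N\cap S$, then the forward orbit of $N\cap S$ is precompact.*

*Proof.* Each $x\in N\cap S$ has a time $t\ge1$ with $\varphi(t,x)\in\operatorname{int}N$, and the same time works near $x$. By compactness, these times can be chosen below some $T$. A trajectory from $N\cap S$ therefore returns to $N\cap S$ at intervals of length in $[1,T]$. It stays in the compact set $\varphi([0,T]\times(N\cap S))$. ∎

The next lemma takes the place of Sierpiński's theorem. It assumes neither isolation nor closed basins. For an invariant continuum $A$, write $U(A)=\bigcup_{x\in A}\omega^+(x)$. For $x\in A$, let $O(x)$ be the closure of the full trajectory of $x$.

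**Lemma 4.** *Let $A$ be an invariant continuum and let $U(A)=U_0\cup U_1$ be a separation. Then there are $x\in A$ and $y_0,y_1\in O(x)$ with $\omega^+(y_i)\subseteq U_i$.*

*Proof.* Each limit set is connected, so it lies in one $U_i$. Hence $L_i=\operatorname{cl}U_i$ is compact and invariant. For $y\in L_i$ we have $\omega^+(y)\subseteq U(A)\cap L_i=U_i$. It therefore suffices to find $x$ such that $O(x)$ meets both $L_0$ and $L_1$.

Suppose there is no such $x$. Then every $O(x)$ meets exactly one $L_i$.

Consider the invariant subcontinua of $A$ that meet both $L_0$ and $L_1$. This family contains $A$ and is closed under intersections of chains. By Zorn's lemma it has a minimal member $M$. The sets
$$M_i=\{x\in M:O(x)\cap L_i\ne\emptyset\}$$
are nonempty, are preserved by the flow, and partition $M$. Since $M$ is connected, the compact invariant set $\operatorname{cl}M_0\cap\operatorname{cl}M_1$ is nonempty. It contains a limit set, so after possibly exchanging the indices it contains a point $y\in L_1$.

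Choose $x_j\in M_0$ with $x_j\to y$. Each $O(x_j)$ is an invariant subcontinuum of $M$ meeting $L_0$. Along a subsequence, these sets converge in the Hausdorff metric. The limit is an invariant subcontinuum of $M$ that meets $L_0$ and contains $y$. By minimality, it is $M$.

Now let $V,V'$ be nonempty relatively open subsets of $M$. For large $j$, the trajectory of $x_j$ meets both. Thus $\bigcup_{t\in\mathbb R}\varphi(t,V)$ is open and dense in $M$. Intersecting these sets over a countable base and applying Baire's theorem gives $x$ with $O(x)=M$. This set meets both $L_i$, a contradiction. ∎

**Proof of Theorem 1.** Let $K$ be the image of a path from $U_0$ to $U_1$, and let $N$ be a compact neighborhood of $K\cup\operatorname{cl}U$. By Lemma 3 with $S=\mathcal X$, the forward orbit of $K$ is precompact. So $A=\omega^+(K)$ is an invariant continuum.

Each endpoint of the path lies in a limit set contained in the corresponding $U_i$. Hence $A$ contains a nonempty compact invariant subset of each $U_i$, and the separation of $U$ restricts to a separation of $U(A)$.

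Take $x,y_0,y_1$ from Lemma 4 and put $\Omega_i=\omega^+(y_i)$. These choices do not depend on $F$. Lemma 1(a) gives
$$F(\Omega_0)=F(\omega^+(x))=F(\Omega_1).$$
Finally, a separation of $F(U)$ would pull back to a separation of $U$ whose parts have disjoint images. We have just excluded this. ∎

**Proof of Theorem 4.** By Lemma 1(b), system (1) has closed basins. Fix $\Omega\in\mathcal W^+$ and put $D=D^+(\Omega)$.

Suppose first that some invariant continuum $A\supseteq\Omega$ is not contained in $D$. The basins partition $A$ into at least two nonempty closed sets. By Sierpiński's theorem, there are uncountably many of them. The set $U(A)$ contains $\Omega$ and is connected by Lemmas 4 and 1(a). This is the desired conclusion.

It remains to prove that $D=\mathcal X$ under the opposite assumption:
$$\text{every invariant continuum containing }\Omega\text{ lies in }D.\tag{2}$$

*Step 1: Some neighborhood of $\Omega$ has a precompact forward orbit.* Let $N$ be a compact neighborhood of $\Omega$. By Lemma 3, the closure $B$ of the forward orbit of $N\cap D$ is compact. It contains $\Omega$. Let $N'$ be a compact neighborhood of $B$.

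If the claim fails, there are points $x_j\to p\in\Omega$ whose trajectories first leave $\operatorname{int}N'$ at times $t_j$. Since $\Omega$ is invariant, $t_j\to\infty$. Pass to a subsequence with
$$\varphi(t_j,x_j)\to y\in N'\setminus\operatorname{int}N'.$$
For each $t\ge0$, compactness and backward uniqueness give $\varphi(t_j-t,x_j)\to\varphi(-t,y)\in N'$. The α-limit set of $y$ is thus nonempty, compact and invariant. It contains some $\Omega'\in\mathcal W^+$.

Fix $p'\in\Omega'$. By a diagonal argument, there are $s_j\in[0,t_j]$ with $\varphi(s_j,x_j)\to p'$. Along a subsequence, the segments $\varphi([0,s_j],x_j)$ converge to a continuum $C\subseteq N'$ containing $p$ and $p'$.

We check that the continuum $C\cup\Omega\cup\Omega'$ is invariant. Write $z\in C$ as $\lim\varphi(u_j,x_j)$ with $0\le u_j\le s_j$.

- If $u_j$ has a bounded subsequence, then $z\in\Omega$.
- If $s_j-u_j$ has a bounded subsequence, then $z\in\Omega'$ by backward uniqueness.
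- Otherwise, for every real $t$ we eventually have $u_j+t\in[0,s_j]$. The full trajectory of $z$ then lies in $C$.

By (2) and Lemma 1(b), $\Omega'=\Omega$. So the backward trajectory of $y$ accumulates on $\Omega$. It lies in $D$ by Lemma 1(a), and it passes through $N$. Hence $y\in B\subseteq\operatorname{int}N'$, a contradiction.

*Step 2: $D=\mathcal X$.* By Step 1 and continuity, every point of $D$ has a neighborhood with a precompact forward orbit. Let $\gamma:[0,1]\to\mathcal X$ be a path starting in $D$. The set $\gamma^{-1}(D)$ is closed.

If $\gamma(s)\in D$, take a small closed interval $I$ that is a neighborhood of $s$ in $[0,1]$. Then $\omega^+(\gamma(I))$ is an invariant continuum containing $\Omega$ and the limit set of every point of $\gamma(I)$. By (2) and Lemma 1(b), all these limit sets equal $\Omega$. So $\gamma^{-1}(D)$ is also open. Path-connectedness gives $D=\mathcal X$. ∎

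## B Proof of Theorem 2

We attach a ball to $E$ along an arc and construct a flow whose trajectories land on $E$ or on the ball. We then collapse the ball onto the arc. A continuous first integral keeps the basins closed.

**Step 1: Placing $E$.** Let $\Lambda\subseteq E$ be an arc. Extend a homeomorphism $\Lambda\to[0,\pi]$ to a continuous map $a:E\to[0,\pi]$, and put $\delta(\xi)=\operatorname{dist}(\xi,\Lambda)$. The map
$$\xi\mapsto\big((1+\delta)\cos a,\ (1+\delta)\sin a,\ \delta\xi\big)$$
embeds $E$ in $\mathbb R^n$, where $n=d+2$. Indeed, the first two coordinates determine $\delta$ and $a$. Then $\xi$ is determined by $\delta\xi$ if $\delta>0$, and by $a$ if $\delta=0$.

Identify $E$ with its image. Write $x=(z,y,u)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and let $B$ be the closed unit ball of $\mathbb R^n$. Then $E\subseteq\{y\ge0\}$. The set $E\cap B=\Lambda$ is a half circle, which $z$ maps bijectively onto $[-1,1]$.

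Put $h(x)=-y-9/10$, and define
$$\Gamma=B\cap\{h>0\},\qquad C=E\cup(B\cap\{h\le0\}),\qquad M=\mathbb R^n\setminus C.$$
The set $C$ is a continuum. The set $M$ is connected, because $\dim E\le n-2$ and a closed set of dimension at most $n-2$ cannot disconnect a connected $n$-manifold [12, Chapter IV].

**Step 2: Nested collars around $C$.** Let $R$ be the ray $\{z=0,\ u=0,\ h>0\}$. The set $\Gamma\cup R$ is closed in $M$, and $\operatorname{dist}(\cdot,C)=h$ on it. By a partition of unity, choose a smooth $\rho:M\to(0,\infty)$ that equals $h$ near $\Gamma\cup R$ and is within a factor $2$ of $\operatorname{dist}(\cdot,C)$. This map is proper.

Choose regular values $c_j\downarrow0$ of $\rho$ in $(0,1/10)$. Let $N_j$ be the component of $\rho^{-1}(c_j)$ containing $\Gamma\cap\{h=c_j\}$. It has a product neighborhood in which $\rho$ is the second coordinate.

Compactly supported diffeomorphisms of a connected manifold of dimension at least two can move any finite set into any nonempty open set. So $N_j$ carries a Morse function $g_j$ whose critical points all lie in $\operatorname{int}\Gamma$.

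Choose short disjoint closed intervals $I_j'\subset(0,1/10)$ around $c_j$, so that $N_j\times I_j'$ lies in the product neighborhood and
$$\operatorname{Crit}(g_j)\times I_j'\subseteq\operatorname{int}\Gamma .$$
Let $I_j\subset\operatorname{int}I_j'$ be a smaller closed interval around $c_j$. Call $K_j=N_j\times I_j$ the $j$th *collar*.

Each fiber $N_j\times\{c\}$ is a compact connected hypersurface that crosses $R$ exactly once, transversally. By the Jordan–Brouwer theorem, it encloses the endpoint of $R$. That endpoint belongs to $C$, and $C$ is connected, so the fiber encloses all of $C$. The collars are therefore nested.

Every point of $M$ can be joined to infinity by a path at positive distance from $C$, so it lies outside $K_j$ for all large $j$. Hence $M\setminus\bigcup K_j$ consists of the connected region $W_0$ outside $K_1$ and the connected regions $W_j$ between $K_j$ and $K_{j+1}$. Each $W_j$ meets $\operatorname{int}\Gamma$.

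Choose a smooth nondecreasing $\eta:\mathbb R\to[0,\varepsilon]$ that vanishes exactly on $(-\infty,0]$ and has $\eta'=0$ outside $\bigcup I_j$. The constant $\varepsilon>0$ is fixed in Step 5. Set $\ell=\eta\circ\rho$ on the collars, extend it by the matching constant on each $W_j$, and put $\ell=0$ on $C$. Then
$$\ell\text{ is continuous on }\mathbb R^n,\qquad \ell^{-1}(0)=C,\qquad \ell=\eta\circ h\text{ on }\Gamma.\tag{3}$$
Continuity at $C$ holds because $\ell\le\eta(c_j)$ inside $N_j$.

**Step 3: A flow that preserves $\ell$ and lands on $\Gamma$.** Choose a smooth $g:M\to\mathbb R$ that equals $g_j$ on $N_j\times I_j'$ and equals $|x|^2$ for large $|x|$. We modify $g$ on a compact subset of each $W_j$ so that all its critical points lie in $\operatorname{int}\Gamma$.

The critical points in $W_j\setminus\operatorname{int}\Gamma$ form a compact subset of $W_j$. Add to $g$ a small generic linear function multiplied by a cutoff in $C_c^\infty(W_j)$ that equals one near this set. By Sard's theorem, all critical points in $W_j\setminus\operatorname{int}\Gamma$ are then nondegenerate, and there are finitely many.

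The other critical points in $W_j$ form a relatively closed set $Z\subseteq\operatorname{int}\Gamma$. Each of the finitely many exceptional points can be joined to $\operatorname{int}\Gamma$ within $W_j\setminus Z$: follow a path until it first meets $\Gamma$, and then move slightly inward. A compactly supported diffeomorphism of $W_j\setminus Z$ therefore moves all exceptional points into $\operatorname{int}\Gamma$. Compose $g$ with its inverse.

Give $M$ a Riemannian metric that is a product near each collar, and let $v=-\nabla g$. This field is tangent to the fibers of the collars, so it preserves $\ell$. Every forward trajectory stays in a compact subset of $M$, namely a fiber, some $\operatorname{cl}W_j$ with $j\ge1$, or a sublevel set of $g$ in $\operatorname{cl}W_0$. It accumulates at a critical point, and so it enters $\Gamma$.

Let $f_0$ be a slowing of the restriction of $v$ to $M\setminus\Gamma=\mathbb R^n\setminus(E\cup B)$. Its zero set is $E\cup B$. The trajectory of any other point $x$ converges to the first point $b(x)$ at which its $v$-trajectory meets $\Gamma$. Thus
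$$b(x)\in\Gamma\cap\partial B,\qquad \ell(b(x))=\ell(x)>0.\tag{4}$$

**Step 4: Adding a dimension.** Write $p=(x,w)\in\mathbb R^{n+1}$ and regard $E$ as a subset of $\{w=0\}$. Put
$$S=\{|p|=1\},\qquad Y=\{|p|\ge1\},\qquad O=Y\setminus(E\cup S).$$
The field $V(x,w)=(f_0(x),-w)$ has no zeros on the open set $O$. The maximal forward trajectory in $O$ of a point $p$ converges to
$$\Pi(x,w)=\begin{cases}\big(x,\ \operatorname{sgn}(w)\sqrt{\max(1-|x|^2,0)}\big),&x\in E\cup B,\\[2pt] (b(x),0),&x\notin E\cup B.\end{cases}$$
This formula defines $\Pi$ on all of $Y$, and $\Pi$ is the identity on $E\cup S$. Its restriction to the closed set $Y_1=\{p\in Y:x\in E\cup B\}$ is continuous.

**Step 5: Collapsing the sphere.** We first construct a diffeomorphism $\Psi$ of $S$ that fixes $\Lambda$ pointwise and satisfies
$$z(\Psi(x,0))=\ell(x)\qquad\text{for }x\in\Gamma\cap\partial B.\tag{5}$$
Take a smooth cutoff $\kappa$ supported in $[-1/4,1/4]$ with $\kappa(0)=1$. Fix $\varepsilon$ so that $\varepsilon\max|\kappa'|<1$. In the coordinates $(z,u,w)$ on the hemisphere $y<0$, apply
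$$w\mapsto w+\kappa(w)\,\eta\Big(\sqrt{1-z^2-|u|^2}-\tfrac9{10}\Big).$$
This is a diffeomorphism supported in $\{y<-1/2\}$. By (3), it sends each point $(x,0)$ in (5) to a point with $w=\ell(x)$.

Follow it by a rotation of the $(z,w)$-plane through an angle depending smoothly on $y$. Choose the rotation to be $(z,w)\mapsto(w,-z)$ for $y\le-1/2$ and the identity for $y\ge0$. The composition $\Psi$ has the required properties.

For $r\ge1$ and $\sigma\in S$, write $\Psi(\sigma)=(\Psi_z,\Psi_\perp)\in\mathbb R\times\mathbb R^n$. Define
$$q(r\sigma)=\Big(\tfrac12(r+r^{-1})\Psi_z,\ \tfrac12(r-r^{-1})\Psi_\perp\Big).$$
The map $q:Y\to\mathbb R^{n+1}$ is continuous, proper and onto. It sends the spheres of radius $r>1$ to confocal ellipsoids. Hence it maps $\{|p|>1\}$ diffeomorphically onto the complement of the segment $[-1,1]\times\{0\}$.

It also maps $S$ onto this segment, and $\Lambda$ bijectively onto it. So $q$ is one-to-one on $E$, and $E^*=q(E)$ is homeomorphic to $E$. Moreover $q(O)=\mathbb R^{n+1}\setminus E^*$.

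Let $f$ be a slowing of $q_*V$. It is a smooth complete field on $\mathbb R^{d+3}$ with equilibrium set $E^*$. For every $p\in Y$, the trajectory of $q(p)$ converges to $q(\Pi(p))$.

**Step 6: The basins are closed.** The basin of $e\in E^*$ is $q(P_e)$, where
$$P_e=\{p\in Y:q(\Pi(p))=e\}.$$
Since $q$ is proper, it suffices to show that $P_e$ is closed.

Let $p_j=(x_j,w_j)\in P_e$ converge to $p=(x,w)$. If infinitely many $p_j$ lie in $Y_1$, then $p\in P_e$ by continuity of $\Pi$ on $Y_1$.

Otherwise, (4) and (5) show that $e=(c,0)$, where $c=\ell(x_j)>0$ for all large $j$. By (3), $\ell(x)=c$, so $x\notin C$. Also $x\notin\operatorname{int}B$. There are two cases.

- If $x\notin E\cup B$, then $q(\Pi(p))=(\ell(x),0)=e$ by (4) and (5).
- If $x\in\Gamma\cap\partial B$, then $\Pi(p)=(x,0)$, and $q(\Pi(p))=e$ by (5).

Thus $p\in P_e$. ∎

## C Proof of Theorem 3

An uncountable compact metric space contains a copy $C_0$ of the middle-thirds Cantor set $C$. Extend a homeomorphism $C_0\to C$ to a continuous map $a:E\to\mathbb R$, and put $\delta=\operatorname{dist}(\cdot,C_0)$. Then $\xi\mapsto(a(\xi),\delta(\xi),\delta(\xi)\xi)$ embeds $E$ in $\mathbb R^n$, where $n=d+2$. Its image $E^*$ contains $C\times\{0\}$.

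Fix an increasing homeomorphism $\sigma:\mathbb R\to(0,1)$. Let $b_k(t)$ be the binary digits of $\sigma(t)$, using terminating expansions when there is a choice. For $1\le i\le n$, set
$$e_i(t)=\sum_{k\ge1}2b_k(t)\,3^{-((k-1)n+i)}.$$
Each $e_i$ is bounded, increasing and right-continuous. These functions occupy disjoint ternary positions, so
$$e(t_1,\dots,t_n)=\sum_i e_i(t_i)$$
is a one-to-one map from $\mathbb R^n$ into $C$.

Let $\kappa$ be a smooth probability density supported in $(0,1)$. For $y>0$, put $h_i(t,y)=\int e_i(t+ys)\kappa(s)\,ds$. This function is smooth and nondecreasing in $t$, and it tends to $e_i(t)$ as $y\downarrow0$. Therefore
$$H(t_1,\dots,t_n,y)=\Big(yt_1+\sum_i h_i(t_i,y),\ yt_2,\dots,yt_n,\ y\Big)$$
is a diffeomorphism of the half-space $\{y>0\}\subset\mathbb R^{n+1}$. For every $t\in\mathbb R^n$, we have $H(t,y)\to(e(t),0,\dots,0)$ as $y\downarrow0$.

Let $f$ be a slowing of $H_*(-\partial_y)$. Its equilibria are the points with $y\le0$, and its other trajectories are the curves $H(t,\cdot)$. Since $e$ is one-to-one, each basin consists of an equilibrium and at most one such curve. The curve converges to that equilibrium at one end and has $y\to\infty$ at the other. So every basin is closed in $\mathbb R^{n+1}$.

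Finally, let
$$\mathcal X=\{y>0\}\cup(E^*\times\{0\}).$$
This set is path-connected and forward invariant. Every trajectory in it converges to a point of $E^*\times\{0\}$, which is its equilibrium set. ∎

## D Proof of Proposition 2

Fix an irrational $\alpha$, and enumerate the rationals in $[0,1]$ as $s_1,s_2,\dots$. Let $u_{m,w}$ be the uniform probability measure on the arc $[m\alpha,m\alpha+w]$ of $\mathbb R/\mathbb Z$. For $w=0$, it is the point mass at $m\alpha$. Define
$$\mu_s=\frac14\Big(\mathrm{Leb}+\sum_{j\ge1}\sum_{m\in\mathbb Z}2^{-j-|m|}\,u_{m,|s-s_j|}\Big).$$
These probability measures have full support and depend weakly continuously on $s$. Rotation by $\alpha$ changes the measure of any set by a factor of at most $2$. For irrational $s$ there are no atoms. For $s=s_j$, the atoms are the points $m\alpha$, and each has mass at most $2^{-j}$.

Let $H_s:\mathbb R\to\mathbb R$ be the right-continuous distribution function of the lifted measure, normalized by $H_s(1/2)=0$. Call the intervals skipped by its jumps *gaps*. Let $T_s$ be the increasing homeomorphism that is affine on each gap and satisfies
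$$T_s(H_s(x))=H_s(x+\alpha).$$
Both $T_s$ and its inverse are $2$-Lipschitz. The map $T_s$ descends to a circle homeomorphism with rotation number $\alpha$.

We check that $T_{s'}\to T_s$ as $s'\to s$. By the uniform Lipschitz bound, it suffices to find, for a dense set of points $y$, points $y_{s'}\to y$ with $T_{s'}(y_{s'})\to T_s(y)$.

- If $y=H_s(x)$ and $x$ is a continuity point of $H_s$, take $y_{s'}=H_{s'}(x)$.
- Suppose $s=s_j$ and $y$ lies a fraction $\vartheta$ of the way across the gap over $m\alpha$. Take $y_{s'}=H_{s'}(m\alpha+\vartheta|s'-s|)$. The term with index $(j,m)$ contributes the fraction $\vartheta$ of its mass, and the other terms converge weakly to a measure with no atom at $m\alpha$. So $y_{s'}\to y$. The same argument at $(m+1)\alpha$ gives $T_{s'}(y_{s'})\to T_s(y)$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. On $[0,1]\times\mathbb T^2$, consider
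$$\dot s=0,\qquad\dot\theta=1,\qquad \dot y=\chi'(\theta)\,(T_s-\mathrm{id})\circ\big((1-\chi(\theta))\,\mathrm{id}+\chi(\theta)T_s\big)^{-1}(y).$$
This field is continuous and uniformly Lipschitz in $(\theta,y)$, so solutions are unique. Its return map to $\theta=0$ is $T_s$.

By Poincaré's theorem, all points of a circle homeomorphism with irrational rotation number have the same ω-limit set [10]. For $T_s$, this set is the closure of the range of $H_s$ modulo $1$. Hence each torus $\{s\}\times\mathbb T^2$ is the basin of one limit set $\Omega_s$, and all basins are closed.

For irrational $s$, the set $\Omega_s$ is the whole torus. For $s=s_j$, it is a proper compact subset that is $2^{1-j}$-dense in the torus. Thus, as $s'\to s_j$ with $s'\ne s_j$, the sets $\Omega_{s'}$ converge to the whole torus $\{s_j\}\times\mathbb T^2$. Every $\Omega_{s_j}$ is therefore an isolated point of $\mathcal W^+$.

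The map $\Omega_s\mapsto s$ is continuous and one-to-one. A connected subset of $\mathcal W^+$ with at least two elements would map onto a nondegenerate interval, and so would contain some isolated point $\Omega_{s_j}$. This is impossible, so $\mathcal W^+$ is totally disconnected. ∎
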